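# Weierstrass profiles appear in the runaway firing rate of the delayed NNLIF model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an excitatory nonlinear noisy leaky integrate and fire (NNLIF) network with transmission delay $d$, the firing rate $N(t)$ can diverge while the voltage distribution flattens into a plateau. The pseudo-equilibria sequence of Cáceres, Cañizo and Ramos-Lora predicts that $N$ is multiplied by $b/L$ in each delay interval, where $b$ is the connectivity and $L$ the distance from reset to threshold. We ask what shape $N$ takes inside these intervals. For all $b>L$ and $d>0$, and every solution with $N\to\infty$ and $\dot N/N^2\to0$, we prove that $(b/L)^{-t/d}N(t)$ approaches a periodic profile whose logarithm is a multiple of a Weierstrass series plus a smoother remainder. The multiple is non-zero on a non-empty open set of initial data. For these data the profile has Hölder exponent exactly $d/d_c$ at every point, where $d_c=L^2\log(b/L)/4\pi^2$. It is thus never $C^\infty$, and it is nowhere differentiable if $d\le d_c$. For the same data, the firing rate recursion holds with vanishing error if and only if $d>d_c$.

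## 1 Introduction

The NNLIF equation is a mean-field description of a large network of neurons in terms of their membrane potential [2, 5]; see [8] for a survey. This article concerns its runaway regime, in which delayed excitation drives the activity to infinity.

**The NNLIF PDE model.** The density $p(v,t)$ of neurons with potential $v\le V_F$ solves

$$
\begin{gathered}
\partial_tp+\partial_v\big[(-v+bN(t-d))p\big]-\partial_v^2p=N(t)\,\delta(v-V_R),\\
p(V_F,t)=0,\qquad N(t)=-\partial_vp(V_F,t).
\end{gathered}\tag{1.1}
$$

Here $V_R<V_F$ are the reset and threshold potentials, and we write $L:=V_F-V_R$. An *initial datum* is a probability density $p_0\in X$ together with a non-negative history $N_{\rm in}\in C[-d,0]$ such that $N_{\rm in}(0)=-\partial_vp_0(V_F)$. As in [3], $X$ consists of the continuous functions which vanish at $V_F$ and are $C^1$ on each side of $V_R$, normed by the $L^\infty$ and $L^2(e^{v^2/2}dv)$ norms of the function and its derivative. Initial data carry the topology of $X\times C[-d,0]$.

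**Pseudo-equilibria and the plateau.** If the delayed rate is frozen at a value $N$, the stationary state of (1.1) is the *pseudo-equilibrium*

$$
\frac1{I(N)}\,e^{-(v-bN)^2/2}\int_{\max(v,V_R)}^{V_F}e^{(w-bN)^2/2}\,dw,\tag{1.2}
$$

where $I(N)$ normalises the mass. Its firing rate is $1/I(N)$. Cáceres, Cañizo and Ramos-Lora [3] proposed that, for large delay, solutions follow the recursion $N_{k+1}=1/I(N_k)$, one step per delay interval. For $b>0$ we shall see that

$$
\frac1{I(N)}=\frac bL\,N-\frac{V_R+V_F}{2L}+O(1/N)\qquad\text{as }N\to\infty.\tag{1.3}
$$

So, if $b>L$, a divergent sequence grows geometrically. Its pseudo-equilibria approach the *plateau* $L^{-1}\mathbf 1_{[V_R,V_F]}$.

The recursion supplies one number per delay interval, and so pictures $N(t)$ as a staircase. *Once the geometric growth is divided out, what is the true shape of a step?*

**Known results on the PDE.** Without delay, excitatory solutions can blow up in finite time [5, 18], whereas with delay they are global [7]. The plateau was found numerically in [6], and convergence to it is conjectured in [3, 4]. The link with the recursion is proved in [3] for bounded solutions and small $|b|$, under spectral assumptions. Rieutord and Salort [17] proved it for inhibitory networks, over finitely many delay intervals and in the limit $d\to\infty$. Linear stability of equilibria is characterised in [4], and [20, 21] are recent works on convergence to equilibrium. None of these describes the shape of a diverging firing rate, and to our knowledge the question has not been raised.

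**Main ideas and results.** Throughout, $b>L$ and $d>0$. We set

$$
\beta:=\frac bL,\qquad \gamma:=\frac{\log\beta}{d},\qquad \lambda:=\frac{4\pi^2}{L^2},\qquad d_c:=\frac{\log\beta}{\lambda},\qquad \alpha:=\frac\lambda\gamma=\frac d{d_c}.
$$

When $N$ is large, the voltage modulo $L$ turns rapidly around a circle while it diffuses. The first Fourier mode of its law decays like $e^{-\lambda t}$ and puts a ripple on $N$ at the firing frequency. Such damped oscillations are familiar under constant input [1, 15].

In a runaway network the ripple comes back as input after one delay. The neurons now fire $\beta$ times faster, so they follow the ripple and pass it on with its relative amplitude almost unchanged. The $j$-th delay interval therefore leaves a permanent trace of amplitude $\beta^{-\alpha j}$ and frequency $\beta^j$, and these traces add up to a Weierstrass function.

We prove this for *adiabatic* runaway solutions, those with $N\to\infty$ and $\dot N/N^2\to0$:

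1. Every such solution has a periodic profile, whose logarithm is $A$ times a Weierstrass series plus a smoother term (Theorem 2.2).
2. The adiabatic data form an open set, and those with $A\neq0$ form a non-empty open subset (Theorem 2.3).
3. When $A\ne0$, the delay $d_c$ is the exact threshold both for differentiability of the profile and for the asymptotic validity of the recursion (Corollary 2.4).

We do not prove that every runaway solution is adiabatic, nor that $A\neq0$ on a dense set.

We measure time by the integrated input, a device used for blow-up problems in [9, 19]. The main difficulty is that the response of the neurons near their firing frequency is not small. We overcome it by differentiating many times. The response is bounded independently of the order $k$ of the derivative, while the delay contributes a factor $\beta^{-k}$.

**Organisation of the paper.** Section 2 states the results and rewrites the equation. Section 3 gives uniform bounds on high derivatives, and Section 4 determines the behaviour of the Fourier modes. The main results are proved in Section 5 and discussed in Section 6. The appendix contains the linear estimates.

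## 2 Adiabatic runaway solutions and their profile

The firing rate is $C^1$ for large times (Lemma 2.7), so the following definition makes sense.

**Definition 2.1.** A solution of (1.1) is an *adiabatic runaway solution* if $N(t)\to\infty$ and $\dot N(t)/N(t)^2\to0$ as $t\to\infty$.

The second condition says that the relative change of $N$ during one interspike interval tends to zero.

**Theorem 2.2 (Weierstrass profile).** *Let $b>L$, $d>0$, and let $p$ be an adiabatic runaway solution. There is a positive, continuous, $d$-periodic function $\Phi$ such that*

$$
e^{-\gamma t}N(t)-\Phi(t)\to0,\qquad \|p(\cdot,t)-L^{-1}\mathbf 1_{[V_R,V_F]}\|_{L^1}\to0,
$$

*exponentially fast. Put $\Theta(t):=\int_{-\infty}^te^{\gamma t'}\Phi(t')\,dt'$ and $N_*:=\frac{V_R+V_F}{2(b-L)}$. Then:*

1. *$\Phi\in C^s$ for all $s<\alpha$, and $\Phi\in C^\alpha$ if $\alpha\notin\mathbb N$.*
2. *There is a unique $A\in\mathbb C$ such that, for some $s>\alpha$,*
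$$
\log\Phi(t)-\operatorname{Re}\Big(A\sum_{j\ge0}e^{-(\lambda+2\pi iN_*)(t+jd)}\,e^{-2\pi i\beta^j\Theta(t)}\Big)\in C^s_{\rm loc}(\mathbb R).\tag{2.1}
$$
3. *If $A\ne0$, there is no point $t_1$ at which $\Phi$ equals a polynomial plus $o(|t-t_1|^\alpha)$.*

To give explicit data, fix smooth functions $\chi,\chi_1:[0,d]\to[0,1]$. We ask that $\chi\not\equiv0$ have compact support in $(0,d/2)$, that $\chi_1=0$ on $[0,d/2]$, and that $\chi_1=1$ near $d$.

**Theorem 2.3 (Robustness).** *Let $b>L$ and $d>0$. The initial data of adiabatic runaway solutions form an open set. Those with $A\ne0$ form a non-empty open subset.*

*More precisely, there is $\kappa_0>0$ such that this subset contains the following data whenever $N_0^{-\alpha}\le\kappa\le\kappa_0$: the density $p_0$ is the pseudo-equilibrium (1.2) associated to $N_0$, and, with $N_1:=1/I(N_0)$,*

$$
N_{\rm in}(t-d)=N_0\big(1+\kappa\chi(t)\cos(2\pi N_1t)\big)+(N_1-N_0)\chi_1(t),\qquad 0\le t\le d.\tag{2.2}
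$$

**Corollary 2.4 (Critical delay).** *Consider an adiabatic runaway solution with $A\ne0$, and let $\Delta(t):=N(t)-1/I(N(t-d))$.*

- *If $d>d_c$, then $\Phi\in C^1$ and $\Delta(t)\to0$.*
- *If $d\le d_c$, then $\Phi$ is nowhere differentiable and $\Delta(t)\not\to0$.*
- *If $d<d_c$, then $\Delta$ is unbounded and the graph of $\Phi$ over a period has box dimension $2-d/d_c$.*

*Remark 2.5.* For the values $L=1$, $b=1.5$ used in [3], we get $d_c\approx0.0103$. At $d=10$ the exponent is about $974$, so the loss of smoothness cannot be seen in those simulations.

**Change of variables.** Let

$$
x:=\sqrt\lambda\,(v-V_R)\in(-\infty,2\pi],\qquad P:=p/\sqrt\lambda,\qquad x_R:=\sqrt\lambda\,V_R,\qquad \bar x:=x_R+\pi,
$$

$$
\mu(t):=2\pi\beta N(t-d),\qquad \varepsilon:=1/\mu,\qquad g:=\log\mu,\qquad \sigma:=2\pi\varepsilon N,\qquad d\tau:=\mu\,dt.
$$

Dots denote $t$-derivatives. Primes and superscripts $(l)$ on functions denote $\tau$-derivatives, even when the argument is written as $t$. Definition 2.1 says exactly that $\varepsilon\to0$ and $g'\to0$.

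Let $\|\cdot\|$ be the norm of $L^2(w\,dx)$, with $w:=e^{x^2/(4\lambda)-x}$. Let $\mathcal Du:=\lambda u_{xx}+((x+x_R)u)_x$, computed separately on each side of $0$. Its domain $\mathbb D$ consists of the continuous $u$ with $u,u_x,\mathcal Du\in L^2(w)$ and

$$
u(2\pi)=0,\qquad u_x(0^+)-u_x(0^-)=u_x(2\pi).
$$

Then (1.1) splits into the linear equation

$$
P'+P_x=\varepsilon\mathcal DP,\qquad P\in\mathbb D,\qquad \sigma=-2\pi\lambda\varepsilon P_x(2\pi),\tag{2.3}
$$

and the *feedback relation* $\mu(t+d)=\beta\sigma(t)\mu(t)$. The latter gives

$$
g^{(l)}(t+d)=\Big[\big((\beta\sigma)^{-1}\partial_\tau\big)^l(g+\log\sigma)\Big](t),\qquad l\ge1.\tag{2.4}
$$

With $\langle P,\phi\rangle:=\int P\phi\,dx$ and $\mathcal D^*\phi:=\lambda\phi_{xx}-(x+x_R)\phi_x$, the weak form of (2.3) is

$$
\langle P,\phi\rangle'=\langle P,\phi_x+\varepsilon\mathcal D^*\phi\rangle-\frac\sigma{2\pi}\big(\phi(2\pi)-\phi(0)\big).\tag{2.5}
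$$

For test functions we write

$$
|\phi|_m:=\max_{j\le m}\sup_xe^{-|x|/m}|\partial_x^j\phi|,\qquad \phi_n:=\frac1{2\pi}\int_0^{2\pi}\phi\,e^{inx}dx,\qquad \bar\phi:=\phi_0,\qquad \mathcal J\phi(x):=\int_0^x(\phi-\bar\phi).
$$

Note that $|\langle u,\phi\rangle|\le C\|u\||\phi|_1$, $|\mathcal D^*\phi|_m\le C_m|\phi|_{m+2}$ and $|\mathcal J\phi|_m\le C_m|\phi|_m$. Finally, for $n\in\mathbb Z\setminus\{0\}$, put

$$
Y:=\langle P,x-\pi\rangle,\qquad c_n:=\langle P,e^{-inx}\rangle,\qquad \nu_n:=-\lambda n^2+in\bar x,
$$

$$
\psi_n:=\tfrac12x(x-2\pi)e^{-inx},\qquad e_n:=\langle P,\psi_n\rangle,\qquad \tilde c_n:=c_n-in\varepsilon e_n.
$$

To measure the mass below the reset we use $\Psi_M(x):=\sum_{j\ge M}x_-^j/j!$, where $x_-:=\max(-x,0)$.

**Lemma 2.6.** *Probability solutions of (2.3) satisfy*

$$
\sigma=1-Y'-\varepsilon(Y+\bar x),\tag{2.6}
$$

$$
\langle P,\phi\rangle-\bar\phi=\langle P,\mathcal J\phi\rangle'-\varepsilon\langle P,\mathcal D^*\mathcal J\phi\rangle,\tag{2.7}
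$$

$$
\tilde c_n'=(-in+\varepsilon\nu_n)\tilde c_n+in\varepsilon g'e_n+in\varepsilon^2\langle P,(\nu_n-\mathcal D^*)\psi_n\rangle.\tag{2.8}
$$

*For $M\ge3$ and small $\varepsilon$ they also satisfy*

$$
\langle P,\Psi_M\rangle'\le-\tfrac12\langle P,\Psi_M\rangle+C_M\varepsilon^{M-1}.\tag{2.9}
$$

*Proof.* Testing (2.5) with $x-\pi$ and $\mathcal J\phi$ gives (2.6) and (2.7). Testing with $e^{-inx}$ and $\psi_n$ gives

$$
c_n'=(-in+\varepsilon\nu_n)c_n+in\varepsilon E,\qquad e_n'=-ine_n+E+\varepsilon\langle P,\mathcal D^*\psi_n\rangle,
$$

where $E:=\langle P,(x-\pi)e^{-inx}\rangle$. Eliminating $E$ and using $\varepsilon'=-\varepsilon g'$ gives (2.8). For (2.9), use

$$
(\partial_x+\varepsilon\mathcal D^*)\Psi_M\le-\big(1-\varepsilon(\lambda+|x_R|)\big)\Psi_{M-1}+\varepsilon\lambda\frac{x_-^{M-2}}{(M-2)!}.
$$

By Young's inequality the last term is at most $\frac14\Psi_{M-1}+C_M\varepsilon^{M-1}$. ∎

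For a pseudo-equilibrium with small constant $\varepsilon$, formula (1.2) and then (2.7) give

$$
\|P\|+\varepsilon\|P_x\|\le C,\qquad |\langle P,\phi\rangle-\bar\phi|\le C\varepsilon|\phi|_3.\tag{2.10}
$$

Together with (2.6) this proves (1.3). We also need a qualitative fact from linear parabolic theory, justified in the appendix.

**Lemma 2.7.** *For every $\ell$ there is $T_\ell$ such that $N$, and $P$ with values in $\mathbb D$, are $C^\ell$ on $(T_\ell,\infty)$. On compact subintervals they depend continuously, in these norms, on the initial datum.*

## 3 Uniform smoothness on the time scale of the spikes

In this section we bound $\tau$-derivatives of any order, uniformly as $\varepsilon\to0$. The norms have to account for boundary layers of width $\varepsilon$.

Fix a smooth $\zeta$ on $(-\infty,0]$, equal to $1$ near $0$ and to $0$ on $(-\infty,-\pi]$. For $u\in\mathbb D$, extended by zero, let

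$$
q(x):=\sum_{j\in\mathbb Z}u(x-2\pi j)\quad(x\in\mathbb T:=\mathbb R/2\pi\mathbb Z),\qquad y(x):=\zeta(x)u(x+2\pi)\quad(x\le0).
$$

With $\|\cdot\|_2$ the unweighted $L^2$ norm, define

$$
[u]_0^2:=\|u\|^2+\varepsilon\|u_x\|^2+\varepsilon^3\|y_{xx}\|_2^2,\qquad [u]^2:=[u]_0^2+\|q_x\|_2^2.
$$

We work on $t\in[t_0,T]$, with $T\ge t_0+1$. A *window* is a $\tau$-interval of length one in this range, and $|F|_*$ is the supremum over all windows of the $L^2(d\tau)$ norm of $F$. We also set $\mathcal I(u):=(\|u\|+\varepsilon\|u_x\|)(t_0)$. No constant depends on $T$.

**Lemma 3.1 (Linear estimates).** *There are $C,n_0,\delta_0>0$, depending only on $V_R$ and $V_F$, with the following properties. Assume $\varepsilon+|g'|\le\delta_0$. Every $u\in\mathbb D$ satisfies*

$$
\varepsilon|u_x(2\pi)|\le C[u]_0.\tag{3.1}
$$

*If $u,h$ are $C^1$ with values in $\mathbb D$ and $u'+u_x=\varepsilon\mathcal D(u+h)$, then*

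$$
[u]\le C\big(\|u\|+\|u'\|+[h]\big),\tag{3.2}
$$

$$
\sup\|u\|+|[u]_0|_*\le C\big(\mathcal I(u)+|[h]|_*+|\Lambda(u)|_*\big),\tag{3.3}
$$

*where $\Lambda(u):=\max_{|n|\le n_0}|\langle u,e^{-inx}\rangle|$.*

The proof is in the appendix.

**Proposition 3.2.** *Let $P$ be a sufficiently smooth probability solution of (2.3) on $[t_0,T]$.*

1. *There is $\delta_1>0$ such that, if $\varepsilon+|g'|\le\delta_1$, then $\sup[P]+|\sigma'|_*$ is bounded in terms of $\mathcal I(P)$ and $\mathcal I(P')$.*
2. *Given $K$, for each large enough $k$ there is $\delta>0$ with the following property. Assume that $\sup[P]\le K$, that $\varepsilon+|g'|+|\sigma-1|\le\delta$, and that the feedback relation holds for $t\ge t_1$, where $t_1\ge t_0$. Then $|g^{(l)}|_*$, $\sup\|P^{(l)}\|$ and $|[P^{(l-1)}]|_*$, for $1\le l\le k$, are bounded in terms of $K$, $k$, $\mathcal I(P^{(k)})$ and $\sup_{[t_0,t_1+d]}|g^{(k)}|$.*

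*Proof.* Lemma 3.1 applies to $u=P^{(l)}$ with

$$
h=h_l:=\varepsilon^{-1}(\varepsilon P)^{(l)}-P^{(l)}.
$$

By (2.5), $\Lambda(P^{(l)})\le C(\|P^{(l-1)}\|+\|h_{l-1}\|)$, with $C$ independent of $l$.

**Step 1: Orders zero and one.** Since $h_0=0$ and $\Lambda(P)\le1$, (3.3) bounds $\sup\|P\|$. Next, $h_1=-g'P$, so (3.2) gives $[h_1]\le C\delta_1(\|P\|+\|P'\|)$. For small $\delta_1$ the term in $P'$ is absorbed in (3.3). Part 1 then follows from (3.2) and (3.1).

**Step 2: The response at order $k$.** Put

$$
\mathsf G:=|g^{(k)}|_*,\qquad \mathsf X:=\sup\|P^{(k)}\|+|[P^{(k)}]_0|_*,\qquad \mathsf B:=\sum_{l<k}|[P^{(l)}]|_*.
$$

Below, $C_k$ may also depend on $K$. We use the Gagliardo–Nirenberg inequality [16] on a window,

$$
\|f^{(j)}\|_{L^{2n/j}}\le C_n\|f\|_{L^\infty}^{1-j/n}\|f\|_{H^n}^{j/n},\qquad 0\le j\le n.\tag{3.4}
$$

It also holds for Hilbert-valued $f$. On a window we may freeze $\varepsilon$ in the Hilbert norm $[\cdot]$, since $|g'|\le1$.

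For $l\le k$, $h_l$ is a linear combination of products $g^{(j_1)}\cdots g^{(j_s)}P^{(i)}$, with $s\ge1$, all $j$'s positive, and total order $l$. Apply Hölder's inequality, and (3.4) with $n=k-1$ to $g'$ and $P$. The $H^{k-1}$ norms then appear with total power at most one. The factor $\|g'\|_\infty$ appears with power at least $1/k$, except in the single term $-g^{(k)}P$ of $h_k$. Hence

$$
|[h_k+g^{(k)}P]|_*+\sum_{l<k}|[h_l]|_*\le C_k\delta^{1/k}(1+\mathsf G+\mathsf B).
$$

For small $\delta$, (3.2) and interpolation give $\mathsf B\le C_k(1+\mathsf X+\mathsf G)$. Now (3.3) yields

$$
\mathsf X\le C\big(\mathcal I(P^{(k)})+K\mathsf G+\sup\|P^{(k-1)}\|\big)+C_k\delta^{1/k}(1+\mathsf G+\mathsf X).
$$

By interpolation, $C\sup\|P^{(k-1)}\|\le\mathsf X/4+C_k$. Moreover $\sigma^{(k)}=-2\pi\lambda\varepsilon\,\partial_x(P^{(k)}+h_k)(2\pi)$. Using (3.1) and decreasing $\delta$, we obtain

$$
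\mathsf X+|\sigma^{(k)}|_*\le C_\star\mathsf G+C_k\big(1+\mathcal I(P^{(k)})\big),\tag{3.5}
$$

where $C_\star$ depends on $K$ but *not on $k$*.

**Step 3: The delay.** The right-hand side of (2.4), with $l=k$, is $(\beta\sigma)^{-k}(g^{(k)}+\sigma^{(k)}/\sigma)$ plus a remainder. The remainder consists of products of at least two derivatives of $g$ and $\sigma$, of total order $k$, with bounded coefficients. Apply (3.4) with $n=k$ to $\sigma-1$ and to $g$ minus a constant. This bounds the remainder by $C_k\delta(1+\mathsf G+|\sigma^{(k)}|_*)$.

The map $\tau(t)\mapsto\tau(t+d)$ has derivative $\beta\sigma\ge\sqrt\beta$, so the preimage of a window lies in a window. Changing variables gives

$$
\mathsf G\le\sup_{[t_0,t_1+d]}|g^{(k)}|+\big(2\beta^{-(2k-1)/4}+C_k\delta\big)\big(1+\mathsf G+|\sigma^{(k)}|_*\big).
$$

Insert (3.5), choose $k$ with $2\beta^{-(2k-1)/4}(1+C_\star)\le1/4$, and then take $\delta$ small. This bounds $\mathsf G$, and hence $\mathsf X$ and $\mathsf B$. The lower orders follow by interpolation. ∎

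Let $P_*:=\frac1{2\pi}\mathbf 1_{[0,2\pi]}$. If $[P]\le K$, then for every $n_1\ge1$

$$
\int e^{|x|}|P-P_*|\,dx\le C_K\Big(n_1^{-1/2}+n_1^3\langle P,\Psi_3\rangle+\sum_{0<|n|\le n_1}|c_n|\Big).\tag{3.6}
$$

Indeed, splitting at $x=-1/n_1$ bounds the integral over $x<0$ by the first two terms. On $[0,2\pi]$ we may therefore replace $P$ by its periodisation $q$, whose modes above $n_1$ are controlled by $\|q_x\|_2\le K$.

**Corollary 3.3.** *For an adiabatic runaway solution and every $l\ge0$, the quantity $\|P^{(l)}\|+\varepsilon\|P^{(l)}_x\|$ is bounded for large $t$. Moreover $g^{(l+1)}\to0$, and $(\langle P,\phi\rangle-\bar\phi)^{(l)}\to0$ uniformly for $|\phi|_1\le1$.*

*Proof.* Part 1 of Proposition 3.2 bounds $[P]$ and $|\sigma'|_*$. Written in the time $t$, equation (2.8) has damping $\lambda n^2$ and forcing $O(|n|^3(\varepsilon+|g'|))$. Thus $c_n\to0$. By (2.9) and (3.6), $\int e^{|x|}|P-P_*|\to0$, and in particular $Y\to0$.

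By (2.6), the integrals of $\sigma-1$ over $\tau$-intervals of length at most one tend to zero. As $\sigma$ is uniformly continuous in $\tau$, it follows that $\sigma\to1$.

Part 2 of the proposition now applies for every large $k$, starting from a late enough time. This gives the bounds, by Sobolev's inequality on windows, and the limits follow by interpolation. ∎

## 4 Long-time behaviour of the Fourier modes

In this section $P$ is a probability solution of (2.3) for $t\ge-2$, and the feedback relation holds for $t\ge0$. We measure sizes with the gauge

$$
\omega(t):=\omega_0e^{-\gamma t},\qquad\text{so that}\qquad\omega(t+d)=\omega(t)/\beta.
$$

**Definition 4.1.** Fix positive constants $(K_l)_{l\ge0}$. A solution of class $C^{\ell+2}$ is *prepared to order $\ell$* if, for all $l\le\ell$ and $|\phi|_3\le1$:

- on $[-2,d]$, we have $\varepsilon\le K_0\omega$ and $|g^{(l+1)}|\le K_l\omega^{\min(l+1,\alpha)}$;
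- on $[-2,0]$, we have $\|P^{(l)}\|+\varepsilon\|P_x^{(l)}\|\le K_l$ and $|(\langle P,\phi\rangle-\bar\phi)^{(l)}|\le K_l\omega^{\min(l+1,\alpha)}$.

*Convention.* A bound asserted "for all $l$" means that, given $l_*$, it holds for $l\le l_*$ once $\ell$ is large and $\omega_0$ is small. These thresholds, and the constants in $\lesssim$ and $O(\cdot)$, may depend on the model, on $(K_l)$, and on the orders and exponents involved. Unless stated otherwise, they do not depend on the solution, on $\omega_0$, or on the final time $T$. The argument has finitely many steps, and each uses finitely many derivatives.

For $a>0$ we write $\eta:=\min(1,a)$, and

$$
f\in\mathcal E^a\qquad\text{if}\qquad|f^{(l)}|\lesssim\omega^{\min(l+1,a)}\ \text{ for all }l\ge0.
$$

The class $\mathcal E^a$ is closed under differentiation, and Leibniz's rule gives $\mathcal E^a\cdot\mathcal E^a\subset\mathcal E^{a+\eta}$.

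We say that $H(a)$ holds if $\varepsilon\lesssim\omega$, $g'\in\mathcal E^a$, and, for some $m\ge3$, $\langle P,\phi\rangle-\bar\phi\in\mathcal E^a$ uniformly for $|\phi|_m\le1$. In that case

$$
|\varepsilon^{(l)}|\lesssim\varepsilon\,\omega^{\min(l,a)},\qquad \varepsilon\langle P,\phi\rangle\in\mathcal E^{a+1},\qquad \sigma-1\in\mathcal E^a,
$$

the last by (2.6).

**Theorem 4.2.** *Let $0<a<\alpha$. With the above convention, a prepared solution satisfies $H(a)$ on $[-2,\infty)$, and $P\to P_*$ exponentially in $L^1$.*

The proof improves the exponent $a$ step by step, using the following reduced system.

**Lemma 4.3.** *Let a prepared solution satisfy $H(a)$ on $[-2,T]$. Let $k\ge a+1$ and $G:=g^{(k)}$. Then the functions*

$$
\xi_n:=\tilde c_n^{(k)}-\tfrac in\varepsilon G
$$

*satisfy $\xi_{-n}=\overline{\xi_n}$ and $|\xi_n|\lesssim|n|^{m+1}\omega^a$. On $[-1,T]$,*

$$
\dot\xi_n=(-in\mu+\nu_n)\xi_n+G+O(|n|^{m+3}\omega^{a+\eta}).\tag{4.1}
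$$

*For each $l\ge0$ and each small enough $\theta>0$, uniformly for $|\phi|_{m+2}\le1$,*

$$
(\langle P,\phi\rangle-\bar\phi)^{(l)}=\sum_{0<|n|\le\omega^{-\theta}}\phi_n(-in)^{l-k}\xi_n+O\big(\omega^{\min(l+1,\,a+\eta/2)}\big).\tag{4.2}
$$

*The same formula, with $\phi_n=1$, holds for $(\sigma-1)^{(l)}$. Finally, for $l\ge1$ and $0\le t\le T$,*

$$
g^{(l)}(t+d)=\beta^{-l}\big(g^{(l)}+\sigma^{(l)}\big)(t)+O\big(\omega^{\min(l+1,\,a+\eta)}\big).\tag{4.3}
$$

*Proof.* **Step 1: The modes.** Integration by parts shows that the mean of $\psi_n$ over $[0,2\pi]$ is $n^{-2}$. Hence $c_n$ and $e_n-n^{-2}$ lie in $\mathcal E^a$, with constants $O(|n|^m)$. It follows that

$$
\xi_n=c_n^{(k)}+O(|n|^{m+1}\omega^{a+1}).
$$

Differentiating (2.8) $k$ times and using the product rule for the classes $\mathcal E^a$ gives

$$
\tilde c_n^{(k+1)}=(-in+\varepsilon\nu_n)\tilde c_n^{(k)}+\tfrac in\varepsilon g^{(k+1)}+O(|n|^{m+3}\varepsilon\,\omega^{a+\eta}).
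$$

Subtracting $(\frac in\varepsilon G)'$ and dividing by $\varepsilon$ gives (4.1).

**Step 2: Reconstruction from the modes.** Iterating (2.7) shows that

$$
\langle P,\phi\rangle-\bar\phi-\langle P,\mathcal J^M\phi\rangle^{(M)}\in\mathcal E^{a+1}.
$$

The derivatives of $\mathcal J^M\phi$ of order less than $M$ agree at $0$ and $2\pi$. Hence $\mathcal J^M\phi$ differs by $O(\Psi_M)$ from the periodic extension of its restriction to $[0,2\pi]$.

For $t\ge-3/2$ we have $\tau(t)-\tau(-2)\gtrsim1/\omega(t)$, so (2.9) gives $\langle P,\Psi_M\rangle\lesssim\omega^{M-1}$. The pairing of $P$ with the above difference is therefore $O(\omega^{M-1})$. Its derivatives are bounded by Proposition 3.2, so they are $O(\omega^{M-2})$ by interpolation. Expanding the periodic extension in Fourier series, we find for $M\ge a+3$

$$
\langle P,\phi\rangle-\bar\phi-\sum_{n\ne0}\phi_n(-in)^{-M}c_n^{(M)}\in\mathcal E^{a+1}.\tag{4.4}
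$$

For $j\ge k$, (2.5) gives $c_n^{(j+1)}+inc_n^{(j)}=O(|n|^{m+2}\omega^{a+1})$. Consequently

$$
(-in)^{k-j}c_n^{(j)}=\xi_n+O(|n|^{m+1}\omega^{a+1}).
$$

Take $\theta(l+m+2)\le1/2$, and then $M\ge k+2$ with $\theta(M-m-1)\ge1$. Differentiate (4.4) $l$ times. The terms with $|n|>\omega^{-\theta}$ sum to $O(\omega^{a+1})$. Inserting the last formula in the other terms costs $O(\omega^{a+1/2})$. This proves (4.2).

The version for $\sigma$ follows from (2.6), because $\phi=x-\pi$ has $\phi_n=1/(in)$.

**Step 3: The delay.** Expand (2.4). Apart from $\beta^{-l}(g^{(l)}+\sigma^{(l)})$, every term contains at least two factors taken from $g'$, $\sigma-1$ and their derivatives, and these factors carry at least $l-1$ derivatives in total. This gives (4.3). ∎

*Proof of Theorem 4.2.* Let $a_1:=\frac12\min(1,\alpha)$. We may assume $a>a_1$. Suppose that

$$
|g'|+|\sigma-1|\le\omega^{a_1}\quad\text{on }[-2,T].\tag{4.5}
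$$

By preparation and (2.6), this holds with strict inequality for $T=0$.

**Step 1: A first exponent.** The feedback relation and the summability of $\sigma(t+jd)-1$ give $\varepsilon\lesssim\omega$. Proposition 3.2 then bounds $[P]$, and all $g^{(l+1)}$ and $\|P^{(l)}\|$.

Since $\gamma a_1<\lambda$, equation (2.8) gives $|c_n|\lesssim|n|^3\omega^{a_1}$. For $t\ge-3/2$, (2.9) gives $\langle P,\Psi_3\rangle\lesssim\omega^2$. Choosing $n_1$ to be a small negative power of $\omega$ in (3.6), we bound $\int e^{|x|}|P-P_*|$ by a fixed positive power of $\omega$. By interpolation, $H(a_0)$ holds on $[-2,T]$ for a fixed $a_0>0$.

**Step 2: Improving the exponent.** In this step, let $a<\alpha$ denote any exponent for which $H(a)$ is known. Take $r<\alpha$ with $r\le a+\eta/2$, take $k\ge\alpha+1$, and set $S:=\sup_{[-1,T]}\omega^{-r}|G|$. Integrating (4.1) from $t=-1$, we get for $t\ge0$

$$
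|\xi_n|\le\frac{S\,\omega^r}{\lambda n^2-\gamma r}+C|n|^{m+3}\big(\omega^{a+\eta}+e^{-\lambda n^2}\omega^r\big).\tag{4.6}
$$

Here preparation bounds $\xi_n(-1)$. For $|n|\ge2$ we used $\gamma(a+\eta)<4\lambda$, and for $|n|=1$ we bounded the error in (4.1) by $C\omega^r$.

For small $\theta$, the last terms of (4.6) sum to $O(\omega^r)$ over $|n|\le\omega^{-\theta}$. So (4.2) and (4.3), with $l=k$, give

$$
S\le C+\beta^{-k}\,\Gamma_r\,S,\qquad \Gamma_r:=\beta^r\Big(1+\sum_{n\ne0}\frac1{|\lambda n^2-\gamma r|}\Big).\tag{4.7}
$$

The constant $\Gamma_r$ is independent of $k$. For large $k$ we conclude that $S\lesssim1$ and $|\xi_n|\lesssim|n|^{m+3}\omega^r$.

Let $r_1<r$ be a positive non-integer. By (4.2), with $\theta$ small depending on $l$, both $\langle P,\phi\rangle-\bar\phi$ and $\sigma-1$ belong to $\mathcal E^{r_1}$. Then (4.3) reads

$$
g^{(l)}(t+d)=\beta^{-l}g^{(l)}(t)+O(\omega^{\min(l+1,r_1)}).
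$$

Iterating from $[0,d]$ gives $|g^{(l)}|\lesssim\omega^{\min(l,r_1)}$. Thus $H(r_1)$ holds, with $m+2$ in place of $m$. Finitely many repetitions reach any prescribed exponent below $\alpha$.

**Step 3: Continuation.** We now have $|g'|+|\sigma-1|\lesssim\omega^{\min(1,a)}$ on $[-2,T]$, with $\min(1,a)>a_1$. For small $\omega_0$ this improves (4.5) strictly. Hence (4.5) holds for all $T$. The convergence in $L^1$ follows from Step 1. ∎

At the exponent $\alpha$ the first mode stops the improvement, and we have to isolate it. From now on we fix $a<\alpha$ such that $r:=a+\eta/2>\alpha$. Note that $\lambda<\gamma r<4\lambda$. We write

$$
\vartheta:=\tau-\bar x\,t.
$$

**Proposition 4.4.** *For every large enough $k$, a prepared solution has a constant $B\in\mathbb C$ such that, for $t\ge0$,*

$$
\xi_1=Be^{-\lambda t-i\vartheta}+O(\omega^r),\qquad \xi_n=O(|n|^{m+3}\omega^r)\quad(|n|\ge2).
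$$

*If $B=0$, then $G=O(\omega^r)$. In this proposition the constants may depend on $\omega_0$.*

*Proof.* Let $\xi_\pm^\flat$ be $\xi_{\pm1}$ times a smooth cutoff which equals $0$ for $t\le0$ and $1$ for $t\ge1$. The part of the input inherited from the first mode is

$$
G^\flat(t):=\sum_{j\ge1}\beta^{-jk}(\xi^\flat_++\xi^\flat_-)(t-jd).
$$

Its frequencies in the time $\tau$ are close to $\pm\beta^{-j}$, which are at distance at least $1-1/\beta$ from the non-zero integers. We can therefore remove it from (4.1) by means of

$$
F_n(t):=\varepsilon(t)\sum_{j\ge1}\beta^{-jk}\sum_\pm\frac{\xi^\flat_\pm(t-jd)}{i(n\mp\beta^{-j})}.
$$

Indeed, $\dot\xi_\pm^\flat=\mp i\mu\xi_\pm^\flat+O(\omega^a)$ and $\dot\varepsilon=-g'=O(\omega^\eta)$. For $t\ge jd$, the feedback relation gives

$$
\varepsilon(t)\mu(t-jd)=\beta^{-j}\big(1+O(\omega(t-jd)^\eta)\big).
$$

For $k>a+1$ the errors are summable in $j$. Uniformly in $n$, we obtain

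$$
F_n=O(\omega^{a+1}),\qquad \dot F_n+in\mu F_n=G^\flat+O(\omega^{a+\eta}).
$$

Thus $\xi_n-F_n$ satisfies (4.1) with $G^\sharp:=G-G^\flat$ in place of $G$. By (4.2) and (4.3), for $t\ge1$,

$$
G^\sharp(t+d)=\beta^{-k}\Big(G^\sharp+\sum_{2\le|n|\le\omega^{-\theta}}(\xi_n-F_n)\Big)(t)+O(\omega^r).
$$

Only modes with $\lambda n^2>\gamma r$ occur here. The argument of (4.6)–(4.7) therefore applies on every bounded time interval. It gives $G^\sharp=O(\omega^r)$ and the bound for $|n|\ge2$.

Finally, the $t$-derivative of $e^{\lambda t+i\vartheta}(\xi_1-F_1)$ is $O(e^{\lambda t}\omega^r)$, which is integrable. This defines $B$ and gives the expansion. If $B=0$, then $G^\flat=O(\omega^r)$, and hence $G=O(\omega^r)$. ∎

## 5 The Weierstrass profile and the critical delay

*Proof of Theorem 2.2.* **Step 1: The profile.** Let

$$
K_l:=1+\limsup_{t\to\infty}\big(\|P^{(l)}\|+\varepsilon\|P_x^{(l)}\|\big),
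$$

and fix $\ell$ and $\omega_0$ as required in Section 4. By Corollary 3.3, the solution is prepared, with strict inequalities, after a sufficiently large shift of time. We apply Section 4 and undo the shift, which only changes constants. Constants may now depend on the solution.

Theorem 4.2 gives the convergence to the plateau and the exponential decay of $\sigma-1$. Since $N(t+d)=\beta\sigma(t+d)N(t)$, the formula

$$
\log\Phi(t):=\log N(t)-\gamma t+\sum_{j\ge1}\log\sigma(t+jd)\qquad(t\text{ large})\tag{5.1}
$$

defines a continuous $d$-periodic function, and $e^{-\gamma t}N-\Phi\to0$ exponentially. In particular $\varepsilon\asymp\omega\asymp e^{-\gamma t}$.

Fix a non-integer $r_1\in(\alpha,r)$. By Proposition 4.4 and (4.2), there is $A_0$, a non-zero multiple of $B$, such that

$$
\log\sigma=\operatorname{Re}\big(A_0e^{-\lambda t-i\vartheta}\big)+\rho,\qquad\rho\in\mathcal E^{r_1}.\tag{5.2}
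$$

Here we used $(e^{-\lambda t-i\vartheta})^{(l)}=((-i)^l+O(\varepsilon))e^{-\lambda t-i\vartheta}$ and $\log\sigma-(\sigma-1)\in\mathcal E^{a+\eta}$.

**Step 2: Regularity.** Since $\partial_t=\mu\partial_\tau$ and $g'\in\mathcal E^a$, the chain rule gives

$$
|\partial_t^l\rho|\lesssim\mu^l\omega^{\min(l+1,r_1)},\qquad |\partial_t^le^{-\lambda t-i\vartheta}|\lesssim\mu^l\omega^\alpha.
$$

Let $\rho_j$ and $O_j$ be the functions $\rho$ and $e^{-\lambda t-i\vartheta}$ evaluated at $t+jd$. On a fixed compact interval, for large $j$,

$$
\|O_j\|_{C^l}\lesssim\beta^{j(l-\alpha)}\quad(l\ge0),\qquad \|\rho_j\|_{C^l}\lesssim\beta^{j(l-r_1)}\quad(l\ge\lfloor r_1\rfloor).
$$

We use an elementary fact. If $s\notin\mathbb N$ and $\|f_j\|_{C^l}\lesssim\beta^{j(l-s)}$ for $l=\lfloor s\rfloor$ and $l=\lfloor s\rfloor+1$, then $\sum f_j\in C^s$. To see it, estimate an increment of length $h$ by splitting the sum at $\beta^j=1/h$.

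Thus $\sum\rho_j\in C^{r_1}$, and $\sum O_j$ has the regularity stated in part 1. By Lemma 2.7, the term $\log N$ in (5.1) is as smooth as we need. This proves part 1.

**Step 3: The phase.** Equation (2.6) reads $2\pi N=\dot\vartheta-\dot Y-Y$. Also $\dot\vartheta(t+d)=2\pi\beta N(t)-\bar x$ and $Y=O(\omega^\eta)$. Integrating,

$$
\vartheta(t+d)=\beta\vartheta(t)-\bar xt+\text{const}+O(\omega^\eta).
$$

Since $2\pi N_*(\beta-1)=\bar x$, there is $c\in\mathbb R$ such that $\vartheta_1:=\vartheta-2\pi N_*t-c$ satisfies $\vartheta_1(t+d)=\beta\vartheta_1(t)+O(\omega^\eta)$.

Hence $\beta^{-j}\vartheta_1(t+jd)$ converges to a function within $O(\omega^\eta)$ of $\vartheta_1$. The limit has derivative $2\pi e^{\gamma t}\Phi$ and is multiplied by $\beta$ under $t\mapsto t+d$, so it equals $2\pi\Theta$. Therefore

$$
\vartheta(t+jd)=2\pi\beta^j\Theta(t)+2\pi N_*(t+jd)+c+O(\beta^{-\eta j}).
$$

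Let $\tilde O_j$ be obtained from $O_j$ by dropping this last error. Fix a non-integer $s_1\in(\max(1,\alpha),1+\alpha)$. By part 1, $\Theta\in C^{s_1}_{\rm loc}$, and so

$$
\|O_j-\tilde O_j\|_{C^0}\lesssim\beta^{-j(\alpha+\eta)},\qquad \|O_j-\tilde O_j\|_{C^{s_1}}\lesssim\beta^{j(s_1-\alpha)}.
$$

By interpolation, $\sum(O_j-\tilde O_j)$ converges in $C^s$ for some non-integer $s\in(\alpha,\min(r_1,s_1))$. Each single term $\tilde O_j$ is $C^{s_1}$. This proves (2.1) with $A=A_0e^{-ic}$.

**Step 4: No better regularity at any point.** We adapt the Fourier proof of Hardy's theorem [11], as presented in [12]. Change variables to $y=\Theta(t)$, which is locally a $C^{s_1}$ diffeomorphism, and multiply by a cutoff equal to one near $\Theta([0,d])$. Then $\log\Phi$ becomes

$$
f=\operatorname{Re}(UW)+R,\qquad W(y):=\sum_{j\ge0}\beta^{-\alpha j}e^{-2\pi iN_*jd}e^{-2\pi i\beta^jy}.
$$

Here $U,R\in C^s$ have compact support, and $|U|=|A|e^{-\lambda t}$ on $\Theta([0,d])$.

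Choose a Schwartz function $\psi$ whose transform $\hat\psi(\xi)=\int\psi(z)e^{-2\pi i\xi z}dz$ is supported in $(\beta^{-1/2},\beta^{1/2})$, with $\hat\psi(1)=1$. Set

$$
T_jf(y):=\int f(y+\beta^{-j}z)\psi(z)\,dz.
$$

Replace $U$ and $R$ by their Taylor polynomials at $y$, at a cost $O(\beta^{-sj})$. Each $z^l\psi(z)$ annihilates polynomials, annihilates $\overline W$, and retains only the $j$-th term of $W$. Hence, uniformly in $y$,

$$
|T_jf(y)|=\beta^{-\alpha j}\big(\tfrac12|U(y)|+o(1)\big).\tag{5.3}
$$

Suppose that $\Phi$ were a polynomial plus $o(|t-t_1|^\alpha)$ near some $t_1\in[0,d]$. The same would hold for $f$ at $y_1=\Theta(t_1)$, and dominated convergence would give $T_jf(y_1)=o(\beta^{-\alpha j})$. This contradicts (5.3) when $A\ne0$, and proves part 3. The same argument, applied to the difference of two representations (2.1), shows that $A$ is unique. ∎

*Proof of Corollary 2.4.* The assertions on differentiability follow from parts 1 and 3 of Theorem 2.2.

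By (1.3) and (2.6), $\Delta=-\mu Y'/2\pi+o(1)$. By (4.2) with $l=1$ and Proposition 4.4,

$$
-Y'=\operatorname{Re}\big(A_0e^{-\lambda t-i\vartheta}\big)+O(\omega^{\min(2,r_1)}).
$$

Since $\mu\asymp e^{\gamma t}$, we get $\Delta\to0$ if $\alpha>1$. Since $\vartheta\to\infty$, we get $\limsup e^{(\lambda-\gamma)t}|\Delta|>0$ if $\alpha\le1$.

Let $\alpha<1$. Then $f\in C^\alpha$ and $\int\psi=0$, so for every $Z>0$

$$
|T_jf(y)|\le C\operatorname{osc}\big(f;[y-Z\beta^{-j},y+Z\beta^{-j}]\big)+C\beta^{-\alpha j}\int_{|z|>Z}|z|^\alpha|\psi|\,dz.
$$

For large $Z$, (5.3) shows that the oscillation of $\Phi$ on every short interval of length $h$ is comparable to $h^\alpha$. The graph over a period therefore meets $\asymp h^{\alpha-2}$ squares of a grid of mesh $h$, and its box dimension is $2-\alpha$ (compare [10, Chapter 11]). ∎

*Proof of Theorem 2.3.* **Step 1: Openness.** We saw that an adiabatic runaway solution is prepared, with strict inequalities, after a shift of time. Preparation involves finitely many derivatives on a compact time interval. By Lemma 2.7, nearby data give prepared solutions with the same constants and the same shift. These solutions are adiabatic by Theorem 4.2.

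By Proposition 4.4, $e^{\lambda t}|\xi_1(t)|\to|B|$ uniformly on this neighbourhood. So $|B|$ is continuous, and the condition $A\ne0$ is open.

**Step 2: The data (2.2) are prepared.** Extend $P$ and $\mu$ to $t<0$ as constants. The history equals $N_0$ near $-d$ and $N_1$ near $0$, so the extended solution is smooth in time.

Put $\omega_0:=\kappa^{1/\alpha}\ge1/N_0$. On $[-2,d]$ we have $\varepsilon\lesssim1/N_0$ and $|g^{(l)}|\le C_l(\kappa+N_0^{-l})$ for $l\ge1$. Together with (2.10), this shows that the solution is prepared to every order, with a sequence $(K_l)$ independent of $\kappa$ and $N_0$. For small $\kappa$ it is therefore adiabatic, and (4.1)–(4.3) hold with uniform constants. Moreover $\xi_n(0)=0$ for all $n$.

**Step 3: The first mode is excited.** Fix $k\ge\alpha+1$ and let $\kappa\to0$, which forces $N_0\to\infty$. By (1.3), $2\pi N_1=\mu(0)-\bar x+o(1)$. It follows that

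$$
G=\kappa\chi(t)\cos(2\pi N_1t+k\pi/2)+o(\kappa)\ \text{ on }[0,d],\qquad \vartheta(t)-\vartheta(0)=2\pi N_1t+o(1)\ \text{ on }[0,d/2].
$$

The error in (4.1) is $o(\kappa)$, because $a+\eta>\alpha$. Integrating (4.1) and using the Riemann–Lebesgue lemma,

$$
|\xi_1(d)|=(c_\chi+o(1))\,\kappa,\qquad c_\chi:=\frac12\int_0^de^{-\lambda(d-t)}\chi(t)\,dt>0.\tag{5.4}
$$

**Step 4: The feedback cannot cancel it.** Suppose that $A=0$, that is, $B=0$. By Proposition 4.4, $S:=\sup_{t\ge d}\omega^{-r}|G|$ is finite. Also

$$
S_0:=\sup_{[0,d]}\omega^{-r}|G|\le2\kappa\,\omega(d)^{-r}.
$$

Integrate (4.1) forwards from $0$ for $|n|\ge2$. For $n=\pm1$ integrate it backwards from $+\infty$, which is allowed because $B=0$. This gives (4.6) with $S+S_0$ in place of $S$ and with denominators $|\lambda n^2-\gamma r|$. The bound on $\xi_1(d)$ involves only times $t\ge d$. As in (4.7), we obtain

$$
S\le C+\beta^{-k}\Gamma_r(S+S_0),\qquad |\xi_1(d)|\le\Big(\frac S{\gamma r-\lambda}+C\Big)\omega(d)^r,
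$$

where $C$ is independent of $\kappa$ and $N_0$. If $\beta^{-k}\Gamma_r\le1/2$, it follows that

$$
|\xi_1(d)|\le\frac{4\Gamma_r\beta^{-k}}{\gamma r-\lambda}\,\kappa+C\kappa^{r/\alpha}.
$$

Choose $k$ so large that the first coefficient is less than $c_\chi/2$. Since $r>\alpha$, this contradicts (5.4) for all $\kappa$ below some $\kappa_0$. ∎

## 6 Conclusions

For adiabatic runaway solutions with $b>L$, the pseudo-equilibria sequence gives the correct growth factor and the correct limiting density, whatever the delay. What it does not record is the shape of the firing rate between steps, which retains every ripple the network has produced. When $A\neq0$, the regularity of this shape is the ratio $\alpha=\lambda/\gamma$ of the rate at which noise desynchronises the neurons to the rate at which their firing accelerates:

1. If $d>d_c$, the profile is $C^1$ but only finitely smooth, and the error in the recursion tends to zero.
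2. If $d\le d_c$, the profile is nowhere differentiable, and only the relative error tends to zero.

Two questions are left open. The first is which runaway solutions are adiabatic. Our explicit histories interpolate smoothly between two terms of the recursion, and we have not decided the case of the constant histories used in [3]. The second is whether $A\ne0$ is dense among adiabatic data.

## Appendix: Auxiliary estimates

For $u\in\mathbb D$, let $q$ and $y$ be as in Section 3, and put

$$
\Sigma(x):=\sum_{j\ge0}u(x-2\pi j),\qquad z:=\Sigma-\zeta q\qquad(x\le0).
$$

The conditions defining $\mathbb D$ give $q\in H^2(\mathbb T)$ and $z(0)=y(0)=0$. We recover $u$ as $\Sigma-\Sigma(\cdot-2\pi)$ for $x\le0$, and as $q-\Sigma(\cdot-2\pi)$ on $[0,2\pi]$. The shift $f\mapsto f(\cdot-2\pi)$ has norm at most $e^{-\pi}$ on $L^2((-\infty,0),w)$. Hence

$$
\|u\|\asymp\|q\|_2+\|z\|,\qquad \|u\|+\|u_x\|\asymp\|q\|_{H^1}+\|z\|+\|z_x\|.\tag{A.1}
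$$

Integrating $(xwf^2)_x$ gives $\|(1+|x|)f\|\le C\|f_x\|$ for $f=u$ and $f=z$. With $(\cdot,\cdot)$ the scalar product of $L^2(w)$, integration by parts gives

$$
-(\mathcal Dz,z)\ge\lambda\|z_x\|^2+\frac1{8\lambda}\|xz\|^2-C\int(1+|x|)z^2w\,dx\ge\lambda\|z_x\|^2-C\|z\|^2.\tag{A.2}
$$

It also gives $|(\mathcal Dz_1,z_2)|\le C\|\partial_xz_1\|\|\partial_xz_2\|$ for any two such functions.

*Proof of Lemma 3.1.* Inequality (3.1) follows from $u_x(2\pi)^2\le2\|y_x\|_2\|y_{xx}\|_2$.

Let tildes denote the functions associated with $\tilde u:=u+h$. The equation gives

$$
\begin{aligned}
q'+q_x&=\varepsilon(\lambda\tilde q_x+R_1)_x,\\
z'+z_x&=-\zeta_xq+\varepsilon(\mathcal D\tilde z+R_2),\\
y'+y_x&=\zeta_x\,u(\cdot+2\pi)+\varepsilon(\lambda\tilde y_{xx}+R_3).
\end{aligned}
$$

Here $R_1$ is the periodisation of $(x+x_R)\tilde u$, so $\|R_1\|_2\le C\|\tilde u\|$. The terms $R_2$ and $R_3$ are of first order. They come from the leak and from commuting $\mathcal D$ with $\zeta$ and with the shifts, and they satisfy $\|R_2\|+\|R_3\|_2\le C\|\tilde u_x\|$.

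Multiply the three equations by $q$, $zw$ and $-\varepsilon^2y_{xx}$, respectively. Using $-w_x\ge w$ on $x\le0$, (A.2) and Young's inequality, we get for small $\delta_0$

$$
(\|q\|_2^2)'+\lambda\varepsilon\|q_x\|_2^2\le C\varepsilon\big(\|u\|^2+[h]^2\big),\tag{A.3}
$$

$$
(\|z\|^2)'+\tfrac12\|z\|^2+\lambda\varepsilon\|z_x\|^2\le C\big(\|q\|_2^2+\varepsilon^2\|u_x\|^2+[h]^2\big),
$$

$$
(\varepsilon^2\|y_x\|_2^2)'+\lambda\varepsilon^3\|y_{xx}\|_2^2\le C\big(\varepsilon\|u_x\|^2+[h]^2\big).
$$

Let $E:=\|q\|_2^2+\|z\|^2+c_0\varepsilon^2\|y_x\|_2^2$, with $c_0>0$ small. Adding the inequalities and using (A.1),

$$
E'+c[u]_0^2\le C\big(\|q\|_2^2+[h]^2\big),\qquad E\le C[u]_0^2.\tag{A.4}
$$

*Proof of (3.2).* Direct differentiation gives

$$
|E'|\le C\big(\|u\|+\varepsilon^2\|y_{xx}\|_2\big)\|u'\|+C\varepsilon^2\|y_x\|_2^2.
$$

With (A.4), this bounds $[u]_0$ as required. Multiplying the equation for $q$ by $\lambda\tilde q_x+R_1$ gives

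$$
\int_{\mathbb T}(q'+q_x)(\lambda\tilde q_x+R_1)\,dx=0,
$$

which bounds $\|q_x\|_2$ in the same way.

*Proof of (3.3).* Let $Q:=\sup\|q\|_2$. Gronwall's lemma in (A.4), followed by integration over windows, gives

$$
\sup\|u\|+|[u]_0|_*\le C\big(\mathcal I(u)+Q+|[h]|_*\big).\tag{A.5}
$$

Next insert $\|q_x\|_2^2\ge n_0^2\|q\|_2^2-Cn_0^3\Lambda(u)^2$ in (A.3). If $\delta_0\lambda n_0^2\le1$, the weight $\varepsilon e^{\lambda n_0^2t}$ varies by a bounded factor on each window. Gronwall's lemma then gives

$$
Q\le C\mathcal I(u)+\frac C{n_0}\big(\sup\|u\|+|[h]|_*\big)+Cn_0^{1/2}|\Lambda(u)|_*.
$$

For large $n_0$, the term $\sup\|u\|$ is absorbed in (A.5). ∎

*Proof of Lemma 2.7.* On each delay interval, (1.1) is a linear equation with known input $\mu$. Near $V_F$ it is a Dirichlet problem. The local boundary $W^{2,1}_p$ and Schauder estimates [13, Chapter IV] show that $\mu\in C^s_{\rm loc}$, with $s\ge0$, implies $N\in C^{s_1}_{\rm loc}$ for every $s_1<s+1/2$. Thus $N$ gains at least a quarter of a derivative per delay interval.

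In the coordinates $(q,z)$, (A.1) and (A.2) show that $\mathcal D-\mu(t)\partial_x$ is given by a bounded form satisfying Gårding's inequality. This form depends on $t$ only through the scalar $\mu$. By the variational theory of parabolic equations [14], applied also to the time derivatives, $P$ has any prescribed number of continuous derivatives with values in $\mathbb D$ wherever $\mu$ is sufficiently smooth. Applying the same estimates to the difference of two solutions, one delay interval at a time, gives the continuous dependence. ∎
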